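# Size versus strength in aggregated formulations of the generalized maximal covering location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximal covering location problem (GMCLP) opens $p$ facilities so as to maximize the total weight of the covered customers, where weights may be negative. Its standard formulation has one constraint for each pair of a negative customer and a location covering it. Summing these constraints leaves one per customer, but can weaken the linear programming (LP) relaxation by a factor of $p$. We ask how many constraints are needed if only a factor $\alpha$ may be lost and arbitrary auxiliary variables are allowed. For every $\alpha\le p$ bounded away from $1$, the answer is $p/\alpha$ per customer, up to logarithmic factors. The upper bound holds for all instances, however many locations cover each customer. The lower bound holds for all linear formulations on an explicit class of instances. We also show that the answer jumps at $\alpha=1$: up to logarithmic factors, $p^2$ constraints per customer always suffice, and $p^{6/5}$ can be necessary.

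## 1 Introduction

The maximal covering location problem of Church and ReVelle (1974) selects $p$ locations so that the customers they cover have maximum total weight. Berman et al. (2009) extended it to facilities that some customers would rather avoid, by giving those customers negative weights. The resulting problem is known as the GMCLP.

Negative customers are expensive to model. Let $y_i$ indicate that location $i$ is open, let $x_j$ indicate that customer $j$ is covered, and let $I_j$ be the set of locations that cover $j$. The standard mixed integer programming (MIP) formulation imposes $y_i\le x_j$ for all $i\in I_j$. Berman et al. (2009) also proposed the single constraint $\sum_{i\in I_j}y_i\le p\,x_j$, which for fractional points gives only $y_i\le p\,x_j$. Lv et al. (2024) identified the number of constraints as one of the two main obstacles to solving the GMCLP, and found that this aggregation does not help in computations. Their dominance reduction deletes constraints without weakening the relaxation, but it needs nested sets $I_j$.

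This raises the question of what lies between the two formulations. *How many linear constraints are needed to enforce $y_i\le\alpha x_j$ for all negative customers $j$ and all $i\in I_j$?*

### 1.1 Contributions and outline

We call $\alpha$ the *loss* of a formulation. Let $n$ be the number of locations and $m$ the number of negative customers. Let $M$ be the sum of $\min\{p,|I_j|\}$ over these customers. Our results are as follows.

- We introduce *bucket aggregation*, which contains both known formulations as special cases. For fixed $\varepsilon>0$ and any $\alpha\ge1+\varepsilon$, it achieves loss $\alpha$ with $O((n+m+M/\alpha)\log n)$ constraints. A variant achieves loss $1$ with $O((n+m)p^2\log^5n)$ constraints. For fixed $p$, the up to $nm$ covering constraints can therefore be replaced by nearly linearly many.
- We prove that the first bound is optimal up to logarithmic factors. Suppose that any two negative customers share at most one location, and that $p$ locations cover none of them. Then every formulation with loss $\alpha$ has at least $\Omega(M/(\alpha\log 2m))-n-m$ constraints.
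- We give instances on which loss $1$ requires about $p^{6/5}$ constraints per customer, whereas about $p$ suffice for loss $1.01$.

We do not determine the exact exponent of $p$ for loss $1$. All bounds count constraints rather than nonzero coefficients, and we make no claim about solver performance.

Section 1.2 discusses earlier work, and Section 2 defines size and loss. Section 3 constructs the formulations. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

### 1.2 Literature review

Chvátal and Hammer (1977) studied how few inequalities can define the same 0/1 solutions as a given set packing system. Their question involves neither auxiliary variables nor LP strength. For uncapacitated facility location, Lee (2026) compares the strong and weak relaxations by volume. We know of no earlier bound on the trade-off between size and loss over all formulations.

After complementing $x$, the constraints $y_i\le x_j$ describe the stable set polytope of a bipartite graph. The closest earlier work is that of Aprile et al. (2017) on exact extended formulations of such polytopes, without a cardinality constraint. For graphs on $\nu$ vertices, they proved an upper bound of $O(\nu^2/\log\nu)$, and a lower bound of $\Omega(\nu\log\nu)$ for projective planes. We borrow two of their ideas: opening locations on a single line, and distinguishing the terms of a factorization that are centered at one point. Their lower bound uses rectangle covers, which give nothing beyond $m$ when $\alpha>1$. Section 4 uses a rank argument instead. Both of our lower bounds start from the factorization method of Yannakakis (1991), which Braun et al. (2015) developed for approximate formulations.

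Our constructions use standard tools. Unbalanced expanders are surveyed by Hoory et al. (2006) and were used to compress sparse vectors by Berinde et al. (2008). Two-level hashing is due to Fredman et al. (1984). Kaibel et al. (2012) used perfect hashing to obtain extended formulations for matchings and cycles of small cardinality.

## 2 MIP formulation and its aggregations

In this section, we recall the standard formulation and specify which replacements of its covering constraints are allowed.

### 2.1 Problem formulation

We use the following notation:

- $I$: the set of locations, with $n=|I|$;
- $J$: the set of customers, where customer $j$ has weight $w_j$ and a nonempty covering set $I_j\subseteq I$;
- $N$: the set of customers with $w_j<0$, with $m=|N|\ge1$;
- $p$: the number of facilities, with $2\le p\le n$;
- $M=\sum_{j\in N}\min\{p,|I_j|\}$.

Writing $y(S)=\sum_{i\in S}y_i$, the formulation of Berman et al. (2009) is

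$$
\max\Big\{\sum_{j\in J}w_jx_j:\ y(I)=p,\ \ x_j\le y(I_j)\ \ (j\in J\setminus N),\ \ (2),\ \ x,y\text{ binary}\Big\},\tag{1}
$$

where the negative customers are modeled by

$$
y_i\le x_j,\qquad j\in N,\ i\in I_j.\tag{2}
$$

For $U\subseteq I$, let $y^U$ be its indicator vector, and let $x^U$ indicate the customers it covers. Some point $(x^U,y^U)$ with $|U|=p$ is optimal for (1). We denote the value of the LP relaxation of (1) by $z_{\rm LP}(w)$.

### 2.2 Size and loss

Let $\alpha\ge1$. An *aggregation with loss $\alpha$* is a finite system of linear equations and inequalities in $y$, $(x_j)_{j\in N}$, and any auxiliary continuous variables, with two properties.

- **(A1)** For every $U$ with $|U|=p$, the point $(x^U,y^U)$ extends to a solution.
- **(A2)** Every real solution satisfies $y_i\le\alpha x_j$ for all $j\in N$ and $i\in I_j$.

Its *size* is the number of inequalities, including variable bounds. We define

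$$
\kappa(\alpha)=n+m+\text{the least size of an aggregation with loss }\alpha .
$$

The term $n+m$ accounts for the original variables. Let $w^\alpha$ be obtained from $w$ by dividing the negative weights by $\alpha$.

**Observation 2.1.** *Replacing (2) by an aggregation with loss $\alpha$ preserves the optimal value of (1). The resulting LP bound is at most $z_{\rm LP}(w^\alpha)$.*

*Proof.* For binary points, (A2) implies (2), and (A1) retains an optimal solution. Given a solution of the new relaxation, replace $x_j$ by $\max_{i\in I_j}y_i$ for each $j\in N$. The result is feasible for the relaxation of (1), and (A2) gives $w_jx_j\le(w_j/\alpha)\max_{i\in I_j}y_i$. ∎

**Remark 2.2.** In general, (A2) is also necessary for this guarantee. Suppose that each location $i$ has a positive customer $j_i$ covered by $i$ alone. Consider an LP whose feasible region is independent of the weights and satisfies (A1) for all customers. Suppose that its bound is at most $z_{\rm LP}(w^\alpha)$ for all weights with the given signs. For $j\in N$ and $i\in I_j$, take $w_{j_i}=1$ and $w_j=-\alpha$, and let the other weights tend to zero. This shows that $x_{j_i}\le\alpha x_j$ is valid. The LP is therefore an aggregation, with $x_{j_i}$ in the role of $y_i$, and our lower bounds apply to it.

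## 3 Bucket aggregation

We first construct aggregations with loss greater than $1$, and then modify the construction to remove the loss.

### 3.1 Aggregation with a prescribed loss

The idea is to let each open facility spread one unit of load over a few *buckets*. Let $\mathcal B$ be a set of buckets, and give each location $i$ a set $\Gamma(i)\subseteq\mathcal B$ of at most $\ell$ of them. Write $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. Consider the system

$$
\sum_{b\in\Gamma(i)}t_{ib}=y_i\quad(i\in I),\qquad t_{ib}\ge0\quad(i\in I,\ b\in\Gamma(i)),\tag{3}
$$

$$
\sum_{i\in I_j:\ b\in\Gamma(i)}t_{ib}\le\frac{\alpha}{\ell}\,x_j\qquad(j\in N,\ b\in\mathcal B).\tag{4}
$$

The variables $t$ are shared by all customers. For $\ell=1$, a single bucket with $\alpha=p$ gives the aggregation of Berman et al. (2009), and one bucket per location with $\alpha=1$ gives (2).

**Proposition 3.1.** *System (3)–(4) is an aggregation with loss $\alpha$ if*

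$$
|\Gamma(S)|\ge\ell|S|/\alpha\qquad\text{for all }S\subseteq I\text{ with }|S|\le p.\tag{5}
$$

*Proof.* Let $|U|=p$. By (5) and the max-flow min-cut theorem, each $i\in U$ can send one unit to $\Gamma(i)$ so that no bucket receives more than $\alpha/\ell$. Let $t$ be this flow. Then (4) holds when $x^U_j=1$, and its left side vanishes when $x_j^U=0$. This proves (A1).

In any solution, $0\le t_{ib}\le(\alpha/\ell)x_j$ for $i\in I_j$ and $b\in\Gamma(i)$. Summing over $b$ gives (A2). ∎

**Example 3.2.** Arrange $n=k^2$ locations in a square array, and let $\Gamma(i)$ consist of the row and the column of $i$. Then $\ell=2$ and $|\Gamma(S)|\ge2\sqrt{|S|}$. Hence $2\sqrt n$ constraints per customer give loss $\sqrt p$, whatever the sets $I_j$ are.

Random buckets give much better bounds.

**Theorem 3.3.** *For every instance and every $\alpha>1$, there is an aggregation with loss $\alpha$ and size at most $\ell(n+\beta m)$, where*

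$$
\ell=\Big\lceil\frac{\alpha}{\alpha-1}\Big(2+\ln\frac np\Big)\Big\rceil,\qquad \beta=\Big\lceil\frac{e^2p}{\alpha-1}\Big\rceil .
$$

*Moreover, for fixed $\varepsilon>0$ and all $\alpha\ge1+\varepsilon$,*

$$
\kappa(\alpha)=O\big((n+m+M/\alpha)\log n\big).
$$

*Proof.* Take $\ell\beta$ buckets, and form each $\Gamma(i)$ from $\ell$ independent uniform choices. Put $\gamma=1-1/\alpha$.

Fix $S$ with $1\le|S|=\sigma\le p$, and expose its $\sigma\ell$ choices in order. Call a choice *wasted* if it repeats a bucket while fewer than $\sigma\ell/\alpha$ distinct buckets have appeared. Given the earlier choices, this has probability at most $\sigma/(\alpha\beta)$. If $S$ violates (5), at least $h=\lceil\gamma\sigma\ell\rceil$ choices are wasted. The probability of this is at most

$$
\binom{\sigma\ell}{h}\Big(\frac{\sigma}{\alpha\beta}\Big)^h
\le\Big(\frac{e\sigma}{(\alpha-1)\beta}\Big)^h
\le\Big(\frac{\sigma}{ep}\Big)^{\gamma\sigma\ell}
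\le\Big(\frac\sigma p\,e^{-\gamma\ell}\Big)^{\sigma}.
$$

There are at most $(en/\sigma)^\sigma$ such sets, and $e^{-\gamma\ell}\le p/(e^2n)$. Thus (5) fails with probability at most $\sum_{\sigma\ge1}e^{-\sigma}<1$. Proposition 3.1 gives the first statement.

For the second, keep (4) only for customers with $|I_j|\ge p$. Partition each other set $I_j$ into $\lceil|I_j|/\lfloor\alpha\rfloor\rceil$ parts of size at most $\alpha$, and impose $y(B)\le\alpha x_j$ on each part $B$. Properties (A1) and (A2) still hold, and the size is as claimed. ∎

### 3.2 Lossless aggregation

The first bound of Theorem 3.3 diverges as $\alpha\to1$. To reach loss $1$, we let the bucket capacities depend on the solution.

**Theorem 3.4.** *Every instance has an aggregation with loss $1$ and size $O(np\log^3n+mp^2\log^5n)$.*

*Proof.* We first construct a family $\mathcal F$ of subsets of $I$ with the following property: for every $p$-set $U$, the set $I$ can be partitioned into members of $\mathcal F$ that each contain at most one element of $U$.

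Let $k=\lceil\log_2p\rceil+1$. A random map $I\to\{1,\dots,p\}$ sends more than $k$ elements of $U$ to one value with probability at most $p/(k+1)!\le1/2$. By a union bound, there is a list of $O(p\log n)$ maps $g$ such that, for every $U$, one of them avoids this event. A random map $I\to\{1,\dots,k^2\}$ is injective on a given set of at most $k$ locations with probability at least $1/2$. Hence some list of $O(k\log n)$ maps $h$ contains an injective map for every such set.

Let $\mathcal F$ consist of all nonempty sets $g^{-1}(a)\cap h^{-1}(b)$. Given $U$, choose a suitable $g$, and split each of its fibers by a suitable $h$. This gives the required partition. We have $|\mathcal F|=O(p^2\log^5n)$, and each location lies in $O(p\log^3n)$ members.

Now impose (3) with $\Gamma(i)=\{B\in\mathcal F:i\in B\}$. For each $j\in N$, add

$$
\sum_{i\in B\cap I_j}t_{iB}\le\xi_{jB}\quad(B\in\mathcal F),\qquad \sum_{B\ni i}\xi_{jB}=x_j\quad(i\in I).\tag{6}
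$$

For $i\in I_j$, we obtain $y_i=\sum_{B\ni i}t_{iB}\le\sum_{B\ni i}\xi_{jB}=x_j$, which is (A2). For (A1), take the partition associated with $U$. Set $t_{iB}=y_i^U$ and $\xi_{jB}=x_j^U$ when $B$ is one of its parts, and set all other auxiliary variables to zero. ∎

For each $j$, the equations in (6) involve only $|\mathcal F|+1$ variables, so at most that many need to be kept. Thus both theorems retain their orders of magnitude if equations are counted too.

## 4 Optimality of bucket aggregation

In this section, we show that no choice of auxiliary variables improves substantially on Theorem 3.3. Call an instance *linear* if $|I_j\cap I_r|\le1$ for all distinct $j,r\in N$, and at least $p$ locations are *idle*, meaning that they cover no customer in $N$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every linear instance and every $\alpha\ge1$,*

$$
\kappa(\alpha)\ge\frac{c\,M}{\alpha\log(2m)}.
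$$

From now on, "customer" means a member of $N$. Let $E=\{(i,j):j\in N,\ i\in I_j\}$. For $a\in\mathbb R^E$, let $a[j]\in\mathbb R^{I_j}$ be the *block* of customer $j$, and let $T(a)=\{j:a[j]\ne0\}$. For $|U|\le p$, define the slack vector $f(U)\in\mathbb R^E$ by

$$
f(U)_{ij}=\alpha x_j^U-y_i^U .
$$

**Observation 4.2.** *If a linear instance has an aggregation with loss $\alpha$ and size $s$, then there is a set $\mathcal A$ of at most $s+1$ nonzero nonnegative vectors whose cone contains $f(U)$ for every $|U|\le p$.*

*Proof.* By (A2) and Farkas' lemma, on the solution set each function $\alpha x_j-y_i$ is a nonnegative combination of the $s$ slacks and the constant $1$. For each of these $s+1$ functions, collect its coefficients over all $(i,j)\in E$ in one vector. Complete $U$ to a $p$-set with idle locations, which leaves $f(U)$ unchanged, and evaluate at the solution given by (A1). ∎

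Fix one such representation of each $f(U)$. We say that $U$ *uses* $a\in\mathcal A$ if the coefficient of $a$ is positive. Since $f(U)$ vanishes on the blocks of uncovered customers,

$$
U\text{ uses }a\quad\Longrightarrow\quad U\text{ covers every customer in }T(a).\tag{7}
$$

### 4.1 A rank inequality

We will split the vectors of $\mathcal A$ into pieces that belong to one customer or to one location. The next proposition shows that these pieces must span many dimensions. Below, $\mathbf 1$ is the all-ones vector and $\mathbf e_u$ is a unit vector.

**Proposition 4.3.** *In a linear instance, suppose we are given:*

- *for each $j\in N$, a set $U_j\subseteq I_j$ with $|U_j|\le p$, and a subspace $P_j\subseteq\mathbb R^{I_j}$ containing $\mathbf 1$;*
- *for each $u\in I$, a subspace $V_u\subseteq\mathbb R^E$ whose vectors vanish on the blocks of customers not covered by $u$.*

*Suppose that, for every $j$,*

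$$
f(U_j)=h_j+\sum_{u\in U_j}v_{u,j},\tag{8}
$$

*where all terms are nonnegative, $v_{u,j}\in V_u$, and $h_j[r]\in P_r$ for all $r\in N$. Then*

$$
\sum_{j\in N}|U_j|\le n+\sum_{u\in I}\dim V_u+\alpha\sum_{j\in N}\dim P_j .
$$

*Proof.* For each $u$, choose an affine basis of the family $(v_{u,j})_{j:\,u\in U_j}$, and let $B_u\subseteq N$ be its index set. Then $|B_u|\le1+\dim V_u$. Let $G_j=\{u\in U_j:j\notin B_u\}$. Since $\sum_j|U_j|=\sum_u|B_u|+\sum_j|G_j|$, it suffices to prove $|G_j|\le\alpha\dim P_j$.

Fix $j$ with $G_j\neq\varnothing$, and put $\pi_u=v_{u,j}[j]+\mathbf e_u$ for $u\in U_j$. We claim that $\pi_u\in P_j$ for $u\in G_j$.

Let $r\in B_u$. Then $r\ne j$, so $U_r\cap I_j=\{u\}$ by linearity. Block $j$ of equation (8) for $U_r$ therefore reads

$$
\alpha\mathbf 1-\mathbf e_u=h_r[j]+v_{u,r}[j].
$$

Hence $v_{u,r}[j]+\mathbf e_u\in P_j$. Since $v_{u,j}$ is an affine combination of the vectors $v_{u,r}$ with $r\in B_u$, the claim follows.

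Block $j$ of (8) for $U_j$ gives $\sum_{u\in U_j}\pi_u\le\alpha\mathbf 1$. The matrix $\Pi=(\pi_u(i))_{i,u\in G_j}$ is thus nonnegative, with diagonal entries at least $1$ and row sums at most $\alpha$. Its eigenvalues have modulus at most $\alpha$, and at most $\operatorname{rank}\Pi$ of them are nonzero, counted with multiplicity. Together with the claim, this yields

$$
|G_j|\le\operatorname{tr}\Pi\le\alpha\operatorname{rank}\Pi\le\alpha\dim P_j .\qquad∎
$$

### 4.2 Splitting an arbitrary formulation

To apply Proposition 4.3, we need to understand the vectors that a subset of $I_j$ can use. Call a pair $(a,j)\in\mathcal A\times N$ *admissible* if $I_r$ meets $I_j$ for every $r\in T(a)\setminus\{j\}$. The unique common location is the *foot* of $r$. Let $F(a,j)$ be the set of feet, and let $\varphi(a,j)=|F(a,j)|$. A foot is *multiple* if it is the foot of at least two customers.

Put $\tau=\lceil2\log_2(2m)\rceil$. An admissible pair is *regular* if it has at most $\tau$ feet and at most one multiple foot. Other admissible pairs are *irregular*.

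**Proposition 4.4.** *There is an absolute constant $C$ such that, for every $a\in\mathcal A$,*

$$
\sum_{j:\ (a,j)\text{ irregular}}(\varphi(a,j)+1)\,2^{-\varphi(a,j)}\le C.
$$

*Proof.* For $\varphi>\tau$, we have $(\varphi+1)2^{-\varphi}\le2^{1-\varphi/2}\le1/m$. Such pairs contribute at most $1$ in total.

For $k\ge2$, let $H_k$ be the set of customers $j$ for which $(a,j)$ is admissible and has at most $k$ feet, at least two of them multiple. It suffices to show $|H_k|=O(k^8)$, because $\sum_k k^8(k+1)2^{-k}$ converges.

Suppose that $H_k$ contains distinct customers $j_1,j_2$. Let $u_0$ be their common location, if there is one. Let $T_0$ be the set of customers in $T(a)$ covered by $u_0$, taking $T_0=\varnothing$ if $u_0$ does not exist. Put $T_1=T(a)\setminus T_0$. Each customer in $T_1\setminus\{j_1,j_2\}$ has distinct feet in $I_{j_1}$ and $I_{j_2}$, and these determine it. Thus $|T_1|\le k^2+2$. We distinguish two cases.

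(i) If $|T_0|\le k+1$, then $|T(a)|=O(k^2)$. Every multiple foot is the common location of two members of $T(a)$.

(ii) If $|T_0|\ge k+2$, consider any $j\in H_k$. Two members of $T_0\setminus\{j\}$ have the same foot, which must be $u_0$. So $u_0\in I_j$, and $u_0$ is the foot of every member of $T_0\setminus\{j\}$. Any other multiple foot is the common location of two members of $T_1$.

In both cases, the multiple feet of all $j\in H_k$ lie in one set of $O(k^4)$ locations. Two of them determine $j$, so $|H_k|=O(k^8)$. ∎

*Proof of Theorem 4.1.* Apply Observation 4.2 to an aggregation of least size, and let $K=|\mathcal A|\le\kappa(\alpha)$. For each $j$, fix $\min\{p,|I_j|\}$ locations in $I_j$, and include each of them in $U_j$ independently with probability $1/2$. By (7), if $U_j$ uses $a$, then $(a,j)$ is admissible and $F(a,j)\subseteq U_j$. This inclusion has probability at most $2^{-\varphi(a,j)}$.

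Start with $P_j=\operatorname{span}\{\mathbf 1\}$ and $V_u=\{0\}$, and enlarge these spaces as follows.

(i) If $|T(a)|\le2\tau$, add each nonzero block $a[r]$ to $P_r$.

(ii) Suppose that $|T(a)|>2\tau$ and some pair $(a,j)$ is regular. That pair has exactly one multiple foot $u$, which covers all but at most $\tau-1$ customers of $T(a)$. Two locations with this property would cover at least two common customers. Hence $u$ is the same for all regular pairs $(a,j)$. Add to $V_u$ the part of $a$ on the customers covered by $u$. Add each remaining nonzero block $a[r]$ to $P_r$.

(iii) For each irregular pair with $F(a,j)\subseteq U_j$, add $a[j]$ to $P_j$. For each foot $u$, add to $V_u$ the part of $a$ on the customers with foot $u$.

Every vector used by $U_j$ is now a sum of nonnegative pieces, each lying in some $P_r$ or in some $V_u$ with $u\in U_j$. Collecting the pieces gives (8).

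Let $Z$ be the number of pieces added in (iii). Proposition 4.4 gives $\mathbb EZ\le CK$. Moreover,

$$
\sum_u\dim V_u\le K+Z,\qquad\sum_j\dim P_j\le m+2\tau K+Z .
$$

Taking expectations in Proposition 4.3, we obtain

$$
M/2\le n+(1+C)K+\alpha\big(m+(2\tau+C)K\big)=O(\alpha\tau\kappa(\alpha)).\qquad∎
$$

For $\alpha\ge1+\varepsilon$, Theorems 3.3 and 4.1 show that $\kappa(\alpha)$ equals $n+m+M/\alpha$, up to logarithmic factors, on every linear instance. They also determine the worst case in the following range.

**Corollary 4.5.** *Fix $\varepsilon>0$. Let $n\le m\le(n/(4p))^2$ and $1+\varepsilon\le\alpha\le p$. The maximum of $\kappa(\alpha)$ over all instances with these values of $n,m,p$ is*

$$
\Omega\Big(\frac{mp}{\alpha\log n}\Big)\qquad\text{and}\qquad O\Big(\frac{mp\log n}{\alpha}\Big).
$$

*Proof.* The upper bound follows from Theorem 3.3. The assumptions give $n\ge16p^2$, so there is a prime $q$ with $p\le n/(4p)\le q\le n/(2p)$. Take the locations $\{1,\dots,p\}\times\mathbb Z_q$ together with $n-pq\ge p$ idle ones. As covering sets, take $m$ of the $q^2$ sets $\{(k,ak+b):1\le k\le p\}$ with $a,b\in\mathbb Z_q$. This instance is linear and has $M=mp$, so Theorem 4.1 applies. ∎

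In particular, the loss $p$ of the aggregation of Berman et al. (2009) is optimal in this range, up to a factor $O(\log n)$, among all formulations with $O(n+m)$ constraints.

## 5 The price of lossless aggregation

We now show that Theorem 3.3 does not extend to $\alpha=1$. For a prime power $q$, the *projective instance* has the points of the projective plane of order $q$ as locations, together with $p$ idle locations. Its customers are the lines, each covered by its own points. There are $m=q^2+q+1$ points and $m$ lines. Each line has $d=q+1$ points, and each point lies on $d$ lines.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that every projective instance with $q\ge p^{13}$ satisfies*

$$
\kappa(1)\ge c\,m\,\frac{p^{6/5}}{(\log q)^{12/5}}.
$$

On the same instance, $\kappa(1+\varepsilon)=O(mp\log q)$. When $q$ is polynomial in $p$, exactness therefore costs a factor of at least $p^{1/5-o(1)}$.

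The source of this difference is that, for $\alpha=1$, the entry $f(U)_{ij}$ also vanishes when $i\in U$. Let $D(a)=\{i:a_{ij}>0\text{ for some }j\}$. In addition to (7), we then have

$$
U\text{ uses }a\quad\Longrightarrow\quad U\cap D(a)=\varnothing .\tag{9}
$$

We will find a pair $(i,j)$ and a set $U$ with $f(U)_{ij}=1$ such that (7) and (9) exclude every vector with $a_{ij}>0$. We need the following fractional version of a classical argument for superimposed codes (see D'yachkov and Rykov, 1982).

**Proposition 5.2.** *Let $k\ge1$ and $L>0$, and let $\mathcal D$ be a family of at most $k$ subsets of a finite set $\Omega$. For all but at most $L$ points $i\in\Omega$, there is a function $\omega:\Omega\to[0,3k/L]$ such that $\omega(\Omega)\le4\sqrt k$ and $\omega(D)\ge1$ for every $D\in\mathcal D$ containing $i$.*

*Proof.* Suppose that the set $X$ of exceptional points has $|X|>L$. A uniform point of $X$ lies on average in at most $\sqrt k$ sets with $|D\cap X|\le|X|/\sqrt k$. It lies in some set with $|D\cap X|\le|X|/(3k)$ with probability at most $1/3$. Hence some $i\in X$ lies in at most $3\sqrt k$ sets of the first kind and in none of the second.

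For $z\in X$, let $\omega(z)$ be the maximum of $1/|D\cap X|$ over the sets $D\in\mathcal D$ containing both $i$ and $z$. Put $\omega(z)=0$ if there is no such set or if $z\notin X$. Then $\omega\le3k/L$, and $\omega(D)\ge1$ whenever $i\in D$.

Assign each point of positive weight to a set attaining its maximum. Each set of the first kind receives weight at most $1$, and all other sets together receive at most $\sqrt k$. Thus $\omega(\Omega)\le4\sqrt k$, contradicting $i\in X$. ∎

*Proof of Theorem 5.1.* Put $\rho=\kappa(1)/m\ge1$ and $\lambda=8\ln d$. Suppose for a contradiction that

$$
\lambda^2\rho^{5/6}\le\delta p,\tag{10}
$$

where $\delta<1$ is a sufficiently small absolute constant. Then $p\ge1/\delta$, $\lambda\rho\le p^{6/5}$, and $\lambda^2\rho^{4/3}\le p^{8/5}$. Below, the constants in $O(\cdot)$ do not depend on $\delta$, and $o(1)$ denotes a quantity that tends to zero with $\delta$.

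Apply Observation 4.2 to a lossless aggregation of least size, and discard the vectors that are never used. By (7), every remaining vector has at most $pd^2$ positive entries. For each line $j$, add the vector that equals $\mathbf 1$ on block $j$ and zero elsewhere. Then $|\mathcal A|\le\rho m$.

Call $a$ *private* if $|T(a)|=1$. Call it *centered at $u$* if $|T(a)|\ge2$, all lines of $T(a)$ pass through $u$, and $u\notin D(a)$. In both cases, the positive entries of $a$ correspond bijectively to $D(a)$.

A point is *light* if at most $2\rho$ vectors are centered at it. At least half of the points are light. Let $D'(a)$ be the set of light points in $D(a)$. For each light $u$, apply Proposition 5.2 to the sets $D(a)$ of the vectors centered at $u$, with $k=2\rho$ and $L=d^2/p^3$. This defines the points that are *exceptional for $u$*.

*Step 1: choosing $(i,j)$.* Choose $(i,j)$ uniformly among the at least $md/2$ pairs of $E$ with $i$ light. Let $\mathcal A^*=\{a\in\mathcal A:a_{ij}>0\}$. Of the vectors with at most $\sigma$ positive entries on these pairs, at most $2\rho\sigma/d$ belong to $\mathcal A^*$ in expectation. Since two points determine a line, the expected number of light $u\in I_j\setminus\{i\}$ for which $i$ is exceptional is at most $2L/d$.

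Apply Markov's inequality, with factor $20$, to each of the eight counts below. We can then fix $(i,j)$ with all of the following properties.

- (a) $\mathcal A^*$ has $O(\rho pd)$ vectors, of which $O(\rho)$ have $|T(a)|=2$.
- (b) Among its private vectors, $O(\rho^{1/2})$ have $|D'(a)|\le d/\rho^{1/2}$, $O(\rho^{1/3})$ have $|D'(a)|\le d/\rho^{2/3}$, and none has $|D'(a)|\le d/(100\rho)$.
- (c) Among its centered vectors, $O(d\rho^{1/6})$ are *thin*, meaning $|D(a)|\le d^2/\rho^{5/6}$. Also, $O(\rho d/p^3)$ are *tiny*, meaning $|D(a)|\le d^2/p^3$.
- (d) The point $i$ is exceptional for $O(d/p^3)$ light points of $I_j\setminus\{i\}$.

*Step 2: excluding the private vectors.* For $u\in I_j$, let $\omega_0(u)$ be the maximum of $1/|D'(a)|$ over the private $a\in\mathcal A^*$ with $u\in D'(a)$, or zero if there is none. Then $\omega_0(D'(a))\ge1$ for every private $a\in\mathcal A^*$. Call $u$ *frequent* if $\omega_0(u)\ge\rho^{2/3}/d$. By (b) and the accounting in Proposition 5.2,

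$$
\omega_0\le100\rho/d,\qquad\omega_0(I_j)=O(\rho^{1/2}),\qquad\omega_0(\text{frequent points})=O(\rho^{1/3}).
$$

Form $S$ by including each $u\in I_j\setminus\{i\}$ independently with probability $\lambda\omega_0(u)$, which is at most $p^5/d$. All points of $S$ are light. Call $S$ *good* if the following hold.

- (i) $S$ has $O(\lambda\rho^{1/2})$ points, of which $O(\lambda\rho^{1/3})$ are frequent.
- (ii) The nonfrequent points of $S$ are the centers of $O(\lambda\rho^{5/6})$ thin vectors of $\mathcal A^*$.
- (iii) No tiny vector of $\mathcal A^*$ is centered in $S$, and $i$ is not exceptional for any point of $S$.
- (iv) $S$ meets $D(a)$ for every private $a\in\mathcal A^*$.

The bounds in (i) and (ii) hold in expectation; for (ii), multiply $O(d\rho^{1/6})$ by $\lambda\rho^{2/3}/d$. With suitable constants, both therefore hold with probability at least $0.95$. By (c) and (d), property (iii) fails with probability $O(\lambda\rho^2/p^3)=o(1)$. Since $\omega_0(i)\le1/2$, property (iv) fails with probability at most $\rho me^{-\lambda/2}\le1/d$. Thus $S$ is good with probability at least $0.9$.

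*Step 3: excluding the vectors centered in $S$.* If $S$ is not good, put $Z=\varnothing$. Otherwise, let $\omega_1$ be the sum of the following functions on the points:

- the constant $\rho^{5/6}/d^2$;
- the uniform probability distribution on $D(a)$, for each vector counted in (ii);
- the function that Proposition 5.2 provides for $u$ and $i$, for each frequent $u\in S$.

Then $\omega_1(D(a))\ge1$ for every $a\in\mathcal A^*$ centered in $S$. Indeed, the first term handles the vectors that are not thin, and the other two handle the thin ones. By (i)–(iii), the total weight of $\omega_1$ is $O(\lambda\rho^{5/6})$, and every point $z$ satisfies

$$
\lambda\omega_1(z)=O(\lambda^2\rho^{4/3}p^3/d^2)\le p^5/d^2 .
$$

Form $Z$ by including each point $z\notin I_j$ independently with probability $\lambda\omega_1(z)$. Since $\omega_1(I_j)\le1/2$, the set $Z$ meets all these sets $D(a)$, except with probability at most $\rho me^{-\lambda/2}\le1/d$. Also, $|Z|=O(\lambda^2\rho^{5/6})$ with probability at least $0.9$. Put $U=S\cup Z$.

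*Step 4: excluding the remaining vectors.* Let $\mu(z)=p^5/d$ for $z\in I_j$, and $\mu(z)=p^5/d^2$ otherwise. By construction, $\Pr(z\in U)\le\mu(z)$, and $\Pr(z,z'\in U)\le\mu(z)\mu(z')$ for $z\ne z'$. Every line $r\ne j$ has $\mu(I_r)\le2p^5/d$.

By (a), the probability that $U$ covers $T(a)$ for some $a\in\mathcal A^*$ with $|T(a)|=2$ is $O(\rho p^5/d)=o(1)$.

For each $a\in\mathcal A^*$ with $|T(a)|\ge3$, fix two lines $r,r'\in T(a)\setminus\{j\}$, choosing them to meet outside $I_j$ if possible. If this is impossible, all lines of $T(a)$ pass through one point of $I_j$.

Suppose that $U$ covers $T(a)$ and avoids $D(a)$, but $a$ is not centered in $S$. Then the common point of $r$ and $r'$ is not in $S$. So either this point belongs to $Z$, or $r$ and $r'$ are covered by two distinct points of $U$. This has probability at most $p^5/d^2+(2p^5/d)^2$. Summing over $\mathcal A^*$ gives $O(\rho p^{11}/d)=o(1)$, because $d\ge p^{13}$.

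Consequently, there is an outcome in which $S$ is good, $|U|=O(\lambda^2\rho^{5/6})$, and every $a\in\mathcal A^*$ violates the conclusion of (7) or of (9). By (10), $|U|\le p$. Hence $U$ uses no vector of $\mathcal A^*$, and $f(U)_{ij}=0$.

On the other hand, $i\notin U$. Property (iv), applied to the vector added for line $j$, shows that $U$ meets $I_j$. Thus $f(U)_{ij}=1$, a contradiction. So (10) is false, which gives the stated bound on $\rho$. ∎

## 6 Conclusion

The number of constraints needed for a negative customer is controlled by the number of facilities, even when many more locations cover that customer. For a loss $\alpha\le p$ bounded away from $1$, about $p/\alpha$ constraints per customer suffice, and no linear formulation does substantially better in general. Lossless formulations can be polynomially larger in $p$, but remain nearly linear in size for fixed $p$.

Two questions remain open. The first is the exponent of $p$ in the lossless case, which lies between $6/5$ and $2$. The second concerns geometry. Our hard instances arise on networks, by joining each customer to its covering locations with unit-length edges and taking coverage radius $1$. We do not know whether instances in the Euclidean plane admit smaller aggregations.
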